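\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\dm}[1]{\langle #1\rangle}
\newcommand{\lh}[1]{\mathsf{#1}_{hom}}
\newcommand{\f}[1]{\mathit{#1}}
\newcommand{\nx}{\mathrm{nx}}
\newcommand{\rt}{\mathrm{rt}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}

\title{Under Homogeneity, Synthesis for Every Fragment of Halpern--Shoham Logic Is Either 3EXPTIME-Complete or in 2EXPTIME}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Homogeneous interval temporal logics have so far been compared mainly through satisfiability and model checking. We study reactive synthesis for Halpern and Shoham's logic under the homogeneity assumption, $\lh{HS}$, over both finite and infinite traces. Specifications are Boolean combinations of requirements on the initial intervals, or on all intervals, of a trace. We prove that realizability is 3EXPTIME-complete for the full logic, and we determine which of its $2^{12}$ fragments are that hard. A fragment is 3EXPTIME-complete if it has one of the modalities $\bar A,B,\bar O$ and also has $A$, or $O$, or both $E$ and $\bar B$. Every other fragment is in 2EXPTIME, like LTL. In particular, the logic $\lh{BD}$ of prefixes and infixes and the logic $\lh{BE}$ of prefixes and suffixes are both 2EXPTIME-complete, and the relation \emph{meets} makes each of them 3EXPTIME-complete. Thus $\lh{BE}$ and $\lh{ABD}$, whose finite satisfiability problems have the same complexity, are an exponential apart for synthesis.
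\end{abstract}

\section{Introduction}

Interval temporal logics describe a computation through its periods rather than its instants. The reference formalism is the logic $\mathsf{HS}$ of Halpern and Shoham \cite{HS91}, which has one modality for each Allen relation other than equality. It is undecidable in general. It becomes decidable under \emph{homogeneity}, where a letter is true on an interval exactly when it is true at each point of it, although the procedure of \cite{MMMPP16} is non-elementary. Homogeneous models are ordinary traces, so $\lh{HS}$ competes directly with LTL. It defines the same trace properties and can be exponentially more succinct \cite{TOCL19}. The price of this succinctness can be measured on two problems.

\begin{itemize}
\item \textbf{Satisfiability.} Over finite traces, the logic $\lh{BD}$ and its mirror image $\lh{DE}$ are PSPACE-complete \cite{TIME21}. Bozzelli, Montanari, Peron, and Sala \cite{BMPS21} showed that the modality $A$ (\emph{meets}) makes $\lh{BD}$ EXPSPACE-complete. They attributed the jump to the ability to inspect the right endpoint of an interval. They also conjectured that $\lh{BE}$, which has this ability, is as hard as the full logic. Later, $\lh{BE}$ was shown to be EXPSPACE-complete \cite{DMPS23}.

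\item \textbf{Synthesis.} Here one asks for a controller that enforces the specification against every behaviour of an environment. For LTL the problem is 2EXPTIME-complete over infinite traces \cite{PR89,Ros92} and over finite ones \cite{DV15}. For interval logics without homogeneity, Montanari and Sala \cite{MS14} obtained non-primitive-recursive lower bounds and undecidability already for small fragments. Under homogeneity, translation into first-order logic gives a non-elementary algorithm. We know of no earlier tight bounds.
\end{itemize}

This paper has two main results, each for finite and for infinite traces: (i) realizability for $\lh{HS}$ is 3EXPTIME-complete; (ii) a simple condition on the modalities separates the 3EXPTIME-complete fragments from those in 2EXPTIME. Specifications may impose formulas on the initial intervals or on all intervals (Section~\ref{sec:logic}). For the logics mentioned above we obtain the following picture.

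\begin{center}
\begin{tabular}{l|l|l}
 & finite satisfiability (known) & realizability (this paper)\\ \hline
$\lh{DE}$ & PSPACE-complete & in EXPTIME\\
$\lh{BD}$ & PSPACE-complete & 2EXPTIME-complete\\
$\lh{BE}$ & EXPSPACE-complete & 2EXPTIME-complete\\
$\lh{AB}$, $\lh{ABD}$ & EXPSPACE-complete & 3EXPTIME-complete
\end{tabular}
\end{center}

So the succinctness of $\lh{BE}$ does not raise the complexity class of synthesis above that of LTL. By the time hierarchy theorem, the synthesis counterpart of the conjecture of \cite{BMPS21} is false. This says nothing against the conjecture itself, which concerns satisfiability.

Access to the right endpoint is therefore not what makes \emph{meets} expensive in a game. What matters is how much information about the future is needed to evaluate formulas on the part of the trace already played. In $\lh{ABD}$ exponentially many bits are needed. In every fragment on the easy side of our dichotomy, polynomially many suffice.

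Several ingredients come from earlier work. The lower bounds use nested counters and let the environment point at an error, in the tradition of \cite{VS85}. The upper bounds scan a compass structure row by row and discard redundant columns, as the covering argument of \cite{BMPS21} does for $\lh{ABD}$. Our test for redundancy uses the position types familiar from two-variable logic on words \cite{EVW02}.

Section~\ref{sec:logic} defines the problem and states the main theorem. Section~\ref{sec:hard} proves the lower bounds. Section~\ref{sec:compass} collects the properties of compass structures from which Section~\ref{sec:upper} derives the upper bounds. Section~\ref{sec:concl} lists what remains open.

\section{The logic $\lh{HS}$ and its synthesis problem}\label{sec:logic}

Formulas are given by $\psi::=p\mid\neg\psi\mid\psi\vee\psi\mid\dm X\psi$, where $p$ is a proposition letter and $X$ is one of $A,B,D,E,L,O$ or of their converses $\bar A,\bar B,\bar D,\bar E,\bar L,\bar O$. A \emph{fragment} is a subset of these twelve modalities.

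A \emph{trace} is a nonempty finite or infinite word $w=w_0w_1\cdots$ of sets of letters. We write $N$ for its last position, with $N=\infty$ for infinite traces. An \emph{interval} is a pair $[x,y]$ of positions with $x\le y$. The interval $[x',y']$ is an \emph{$X$-successor} of $[x,y]$ under the following conditions:
\[
\begin{array}{lll}
A:\ x'=y, & B:\ x'=x,\ y'<y, & D:\ x<x',\ y'<y,\\
L:\ y<x',\qquad & E:\ x<x',\ y'=y,\qquad & O:\ x<x'<y<y'.
\end{array}
\]
The relation for $\bar X$ is the converse of the one for $X$. We put $w,[x,y]\models p$ iff $p\in w_z$ for all $x\le z\le y$. The formula $\dm X\psi$ holds on an interval iff $\psi$ holds on one of its $X$-successors. We use the usual Boolean abbreviations, together with $[X]\psi=\neg\dm X\neg\psi$ and $\dm X^=\psi=\psi\vee\dm X\psi$. The formula $\pi=[B]\bot$, or equivalently $[E]\bot$, identifies point intervals.

A \emph{specification} in a fragment $F$ is a Boolean combination of \emph{requirements} $[I]\psi$ and $[G]\psi$, where $\psi$ uses only modalities of $F$.
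\begin{itemize}
\item A finite trace satisfies $[I]\psi$ iff $\psi$ holds on $[0,N]$, as in \cite{BMPS21}. An infinite trace satisfies it iff $\psi$ holds on every interval $[0,y]$, as in \cite{TOCL19}.
\item A trace satisfies $[G]\psi$ iff $\psi$ holds on all its intervals.
\end{itemize}
We include $[G]$ because some fragments, such as $\{O,\bar O\}$, cannot leave $[0,N]$ at all. Our lower bounds for fragments containing $\mathsf{AB}$, $\mathsf{BD}$, or $\mathsf{BE}$ hold without it.

\begin{problem}[Realizability]
The input is a specification whose letters are partitioned into inputs and outputs. At step $y=0,1,\ldots$, Environment chooses the inputs in $w_y$ and then Controller chooses the outputs in $w_y$. Both see all earlier choices. In the finite version Controller may stop after any step, and wins if it stops with a trace satisfying the specification. In the infinite version Controller wins if the infinite trace satisfies it. The question is whether Controller has a winning strategy.
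\end{problem}

\begin{definition}
A fragment is \emph{wild} if it meets both of the following conditions, and \emph{tame} otherwise:
\begin{enumerate}
\item it contains $\bar A$, $B$, or $\bar O$;
\item it contains $A$, or $O$, or both $E$ and $\bar B$.
\end{enumerate}
\end{definition}

Equivalently, a fragment is tame iff it is disjoint from at least one of the sets $\{\bar A,B,\bar O\}$, $\{A,E,O\}$, and $\{A,\bar B,O\}$.

\begin{theorem}\label{thm:main}
The following hold for both the finite and the infinite version of realizability.
\begin{enumerate}
\item Every wild fragment, including full $\lh{HS}$, is 3EXPTIME-complete.
\item Every tame fragment is in 2EXPTIME. It is 2EXPTIME-complete if it contains $\mathsf{BD}$ or $\mathsf{BE}$.
\end{enumerate}
For realizable specifications, a finite-state winning strategy can be computed within the same time bounds.
\end{theorem}

The theorem follows from Theorems~\ref{thm:hard3}, \ref{thm:hard2}, and~\ref{thm:upper} below.

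\section{Hardness of the synthesis problem}\label{sec:hard}

We reduce from acceptance by a one-tape alternating Turing machine $M$. The machine starts on the leftmost cell of a blank tape and never leaves the first $W$ cells. Every configuration has two successors, possibly equal, numbered $0$ and $1$. A \emph{move} $\mu$ is a pair of bits. Its first bit selects the successor of an existential configuration, and its second bit selects the successor of any other configuration.

The state is written into the symbol under the head. The \emph{window} of a cell is the triple formed by its symbol and those of its two neighbours, with blanks outside the tape. After move $\mu$, a cell with window $t$ holds a symbol $\Delta(t,\mu)$ that depends only on $t$ and $\mu$.

The \emph{winning} configurations form the least set that contains the accepting ones, the existential ones with a winning successor, and the universal ones with two winning successors. The machine accepts if its initial configuration is winning. Alternating space $S$ equals deterministic time $2^{O(S)}$ \cite{CKS81}, and an input word can be built into the machine. Hence, given $M$ and $n\ge1$ in unary, acceptance is 3EXPTIME-hard for $W=2^{2^n}$ and 2EXPTIME-hard for $W=2^n$.

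\paragraph{Encoding computations.}
Let $W=2^{2^n}$. A configuration is written as $W$ \emph{blocks}, one per cell, and each block consists of $2^n$ \emph{records}. A record is a valuation of polynomially many output letters, with the following fields:
\begin{itemize}
\item an $n$-bit index $i$, an address bit $a$, and a carry bit $k$;
\item two letters $b_0,b_1$ for the parity of the block, and a configuration counter $r$ modulo $3$;
\item a window $t$ with middle symbol $\f{mid}$, a move $\mu$, and flags $\f{first}$ and $\f{acc}$.
\end{itemize}
Each record comes with an input bit $e$. A sequence of records is \emph{legal} if it obeys three rules.

\begin{description}
\item[(R1)] The index starts at $0$ and increases modulo $2^n$, and each index $0$ starts a block. The carry is $1$ iff all earlier address bits of the block are $1$. A configuration ends exactly at a record with $i=2^n-1$ and $a=k=1$.

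Exactly one of $b_0,b_1$ holds, and the parity changes exactly between blocks. The counter $r$ is constant in a configuration and increases by one between configurations.

The window is constant in a block. Windows of consecutive blocks of a configuration agree on the two cells they share. The first record of a configuration has a blank left symbol, and the last has a blank right symbol.

The move is constant in a configuration. Its second bit is the input bit of the last record of the preceding configuration, if there is one.

The flag $\f{first}$ marks the first configuration. There, the first block has address bits $0$ and the initial head symbol as $\f{mid}$, while the other blocks have a blank $\f{mid}$. The flag $\f{acc}$ holds iff an accepting state has occurred in some $\f{mid}$ so far.

\item[(R2)] Outside the first block, the address bit of a record equals $a\oplus k$, evaluated on the record with the same index in the preceding block.

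\item[(R3)] Outside the first configuration, the last record of each block satisfies $\f{mid}=\Delta(t,\mu)$. Here $\mu$ is its own move and $t$ is the window of the block with the same address in the preceding configuration.
\end{description}

Rule (R1) amounts to a Boolean condition $\f{Init}$ on the first record and a Boolean condition $\f{Step}$ on consecutive records, both of polynomial size. In conditions on pairs, primed letters refer to the second record. By (R2) the block addresses count modulo $W$. By (R3) the complete configurations of a legal sequence form the computation of $M$ under the recorded moves. A record is \emph{final} if it ends a configuration and has the flag $\f{acc}$.

\begin{lemma}\label{lem:atm}
\begin{enumerate}
\item Suppose $M$ accepts. A player who learns the input bit of each record before producing the next can keep the sequence legal forever and reach a final record.
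\item Suppose $M$ does not accept. Whenever the first record of a configuration appears, one can fix the input bit of the last record of that configuration, in such a way that no legal sequence respecting these choices contains a final record.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), write out the true computation, and at existential configurations choose a winning successor of least rank. For (2), the first record of a configuration displays the move that leads to it, so the configuration is known at that point. Inductively it is not winning. If it is existential, neither successor is winning. If it is universal, choose a bit that selects a non-winning successor. No complete configuration is then accepting.
\end{proof}

\paragraph{Reading endpoints.}
Since $\dm A\psi$ is equivalent to $\dm E^=([E]\bot\wedge\dm{\bar B}^=\psi)$, it suffices to treat the six fragments $\{X,Y\}$ with $X\in\{\bar A,B,\bar O\}$ and $Y\in\{A,O\}$. Our formulas will have constant modal depth, so this replacement keeps their size polynomial.

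Put $\lambda(x)=w_{x-1}\cap w_x\cap w_{x+1}$ if $X=\bar O$, and $\lambda(x)=w_x$ otherwise. For $p$ a letter or $\top$, let $\ell_p$ be $\dm{\bar A}p$, $\dm B^=p$, or $\dm{\bar O}p$, according to $X$. In the first two cases $\ell_\top$ holds everywhere. In the third it holds on $[x,y]$ iff $x\ge1$ and $y\ge x+2$. Wherever $\ell_\top$ holds, $\ell_p$ says that $p\in\lambda(x)$.

If $Y=A$, let $\nx\,\psi=\dm A\psi$. If $Y=O$, take fresh outputs $c_0,\ldots,c_3$, put $c=\bigvee_jc_j$, and define $\nx\,\psi=\dm O(c\wedge\dm O\psi)$. In this case we also require
\[
[G](\dm O\top\to\dm Oc)\ \wedge\ \bigwedge_j[G]\neg(c_j\wedge\dm Oc_j).
\]
The second conjunct forbids four consecutive positions with the same $c_j$. So the only $O$-successor of $[x,y]$ that can satisfy $c$ is $[y-1,y+1]$, and by the first conjunct it does. Hence $\nx\,\psi$ holds on $[x,y]$ iff $y\ge x+2$ and $\psi$ holds on some $[y,y']$ with $y'\ge y+2$.

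For a Boolean condition $\beta$, put $\rt(\beta)=\nx(\ell_\top\wedge\beta[\ell_p/p])$. On an interval $[x,y]$ satisfying $\rt(\top)$, this says that $\lambda(y)\models\beta$. Call $y$ \emph{readable} if it is the right endpoint of such an interval. The readable positions are:
\begin{itemize}
\item all positions, if $Y=A$ and $X\ne\bar O$;
\item those with $1\le y\le N-2$, if $Y=A$ and $X=\bar O$;
\item those with $2\le y\le N-2$, if $Y=O$.
\end{itemize}

We use one more output $\f{act}$ and one more input $\f{go}$. A position is \emph{active} if it is readable and its $\lambda$-label contains both. The active positions are the right endpoints of the intervals satisfying $\f{Act}=\rt(\f{act}\wedge\f{go})$. When $O$ or $\bar O$ is used, we keep active positions at distance at least two by requiring
\[
\begin{array}{ll}
[G]\neg(\f{act}\wedge\dm{\bar O}\f{act}) & \text{if }X=\bar O,\\[2pt]
{[G]}\neg(c\wedge\ell_{\f{act}}\wedge\dm O\ell_{\f{act}}) & \text{if }X\ne\bar O\text{ and }Y=O.
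\end{array}
\]
Let $\f{Ax}$ be the conjunction of the requirements introduced so far for $\{X,Y\}$.

\emph{Position formulas} are evaluated at an active position $x$. They are built from conditions on $\lambda(x)$ by Boolean connectives and two operators:
\begin{itemize}
\item $\Diamond[\beta]\theta$ holds if some active $y\ge x$ satisfies $\theta$ and $(\lambda(x),\lambda(y))\models\beta$;
\item $\Diamond_b\theta$ holds if $\theta$ holds at $x$, or at an active $y>x$ such that, for some $j$, the letter $b_j$ holds on $[x,y]$ and belongs to $\lambda(x)\cap\lambda(y)$.
\end{itemize}
We write $\forall\theta$ and $\exists\theta$ for quantification over all active positions.

\begin{lemma}\label{lem:trans}
For a position formula $\theta$ of constant nesting depth, $\forall\theta$ is equivalent, on traces satisfying $\f{Ax}$, to a requirement of polynomial size in the fragment $\{X,Y\}$.
\end{lemma}

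\begin{proof}
We define $\theta^*$ so that, on intervals satisfying $\f{Act}$, it says that $\theta$ holds at the right endpoint. Put $\beta^*=\rt(\beta)$, let $^*$ commute with the Boolean connectives, and set
\begin{align*}
(\Diamond[\beta]\theta)^*&=\bigl(\rt(\beta[p/p'])\wedge\theta^*\bigr)\vee\nx\bigl(\ell_\top\wedge\f{Act}\wedge\beta[\ell_p/p,\ \rt(p)/p']\wedge\theta^*\bigr),\\
(\Diamond_b\theta)^*&=\theta^*\vee\nx\bigl(\ell_\top\wedge\f{Act}\wedge\textstyle\bigvee_j(b_j\wedge\ell_{b_j}\wedge\rt(b_j))\wedge\theta^*\bigr).
\end{align*}
The first disjuncts cover the witness $y=x$, and the second disjuncts are clearly sound. Conversely, let $x<y$ be active. If $O$ or $\bar O$ is used, then $y\ge x+2$ by $\f{Ax}$. So in every case $[x,y]$ is in the range of $\nx$ and satisfies $\ell_\top\wedge\f{Act}$. The requirement for $\forall\theta$ is $[G](\f{Act}\to\theta^*)$.
\end{proof}

\paragraph{The specification.}
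Only the last record will be checked. Environment can make any record the last one by withdrawing $\f{go}$. For a group $g$ of letters, put
\[
\f{last}_g=\neg\Diamond[g\ne g']\top,\qquad
\f{prev}_g=\neg\f{last}_g\wedge\neg\Diamond[g\ne g']\neg\f{last}_g .
\]
Split a finite sequence of active positions into maximal stretches on which $g$ is constant. Then $\f{last}_g$ selects the last stretch and $\f{prev}_g$ selects the one before it. We use three groups: all record letters ($\f{rec}$), the parity ($\f{blk}$), and the counter $r$ ($\f{cnf}$). Define
\begin{align*}
\chi_1={}&\bigl((\forall\f{last}_{\f{rec}})\to\forall\f{Init}\bigr)\wedge\forall\bigl(\f{prev}_{\f{rec}}\to\Diamond[\f{Step}]\f{last}_{\f{rec}}\bigr),\\
\chi_2={}&\forall\bigl(\f{prev}_{\f{blk}}\to\neg\Diamond[i'=i\wedge a'\ne a\oplus k]\f{last}_{\f{rec}}\bigr),\\
\chi_3={}&\forall\Bigl(\bigl(\f{prev}_{\f{cnf}}\wedge i=0\wedge\Diamond[i'=2^n-1\wedge\f{mid}'\ne\Delta(t,\mu')]\f{last}_{\f{rec}}\bigr)\\
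&\qquad\to\Diamond_b\Diamond[i'=i\wedge a'\ne a]\f{last}_{\f{blk}}\Bigr),\\
S_M={}&\f{Ax}\wedge\chi_1\wedge\chi_2\wedge\chi_3\wedge\bigl(\exists\f{final}\vee\neg[G]\neg\rt(\neg\f{go})\bigr).
\end{align*}
Condition $\chi_3$ says that any block of the preceding configuration whose window conflicts with the last block has a different address.

\begin{theorem}\label{thm:hard3}
Both versions of realizability are 3EXPTIME-hard for every wild fragment.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:trans}, $S_M$ can be built in polynomial time. We show that it is realizable iff $M$ accepts.

Suppose $M$ accepts. Controller follows Lemma~\ref{lem:atm}(1) and holds record number $h$ on positions $4h,\ldots,4h+3$. It sets $\f{act}$ on $4h+1,\ldots,4h+3$ if $X=\bar O$, and only on $4h+2$ otherwise. It makes $c_j$ false exactly on the positions congruent to $j$ modulo $4$. Then $\f{Ax}$ holds, and only the positions $4h+2$ can be active. The input bit of record $h$ is read from $\lambda(4h+2)$, which is known after step $4h+3$.

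Controller produces no further record once $\f{go}\notin\lambda(4h+2)$ or record $h$ is final. One of these eventually happens. From then on $\f{act}$ is false, and in the finite version Controller stops after step $4h+4$. The position $4h+2$ is readable, so the last conjunct of $S_M$ holds. The active positions carry a finite legal sequence, possibly empty, and $\Diamond_b$ reaches every later record of the current block. Hence $\chi_1$, $\chi_2$, and $\chi_3$ hold.

Suppose now that $M$ does not accept. Environment lists the positions $x$ with $\f{act},\f{go}\in\lambda(x)$, ignoring those below the lower bound for readability. It learns $\lambda(x)$ after step $x$, or after step $x+1$ if $X=\bar O$. It treats consecutive listed positions with equal records as one record, which has the input bit of the first of them. Environment plays as follows.
\begin{itemize}
\item On learning the first record of a configuration, it sets $e$ as in Lemma~\ref{lem:atm}(2) and keeps this value until the next configuration starts. A configuration has at least eight records, so its last record receives the intended bit.
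\item It keeps $\f{go}$ true until it learns of a position $x^*$ that makes the sequence illegal, and keeps it false afterwards. Then $\f{go}\in\lambda(x)$ for all readable $x\le x^*$ and for no $x>x^*$.
\end{itemize}

Consider a resulting trace that satisfies $\f{Ax}$. Its active positions form a prefix of the list. If $x^*$ does not exist or is not readable, then every readable position has $\f{go}$ in its label and the active sequence is legal. By Lemma~\ref{lem:atm}(2) it has no final record, so the last conjunct of $S_M$ fails.

Otherwise $x^*$ is the last active position, and its record is the first to break a rule. If it breaks (R1), then $\chi_1$ fails. If it does not, the $\f{blk}$-stretches and $\f{cnf}$-stretches are exactly the blocks and the configurations. So if it breaks (R2), then $\chi_2$ fails. In the remaining case it breaks (R3). Let $x$ start the block with the same address in the preceding configuration. Then $x$ satisfies the premise of $\chi_3$. If $b_j$ holds on $[x,y]$, it belongs to $\lambda(z)$ for all $x<z<y$, so $\Diamond_b$ cannot leave the block of $x$. No address bit of that block differs from the corresponding bit of the last block, and $\chi_3$ fails.
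\end{proof}

In $\lh{AB}$ the requirement $[G]\psi$ is equivalent to $[I]([A]\psi\wedge[B][A]\psi)$. So for $\lh{AB}$ and $\lh{ABD}$ the lower bound needs only $[I]$, and over finite traces it needs only a single formula evaluated on $[0,N]$.

\begin{theorem}\label{thm:hard2}
Both versions of realizability are 2EXPTIME-hard for $\lh{BD}$ and $\lh{BE}$, even without $[G]$.
\end{theorem}

\begin{proof}
Since $\dm D\psi$ is equivalent to $\dm B\dm E\psi$, it suffices to treat $\lh{BD}$. Let $W=2^n$. A block is now a single record whose index is its address, and a configuration ends at index $2^n-1$. We drop $a,k,b_0,b_1$ and rule (R2). Lemma~\ref{lem:atm} is unaffected. Every position of the trace carries a record. We add an output $\f{on}$, require $\f{on}$ in $\f{Init}$, and require $\f{on}'\leftrightarrow(\f{on}\wedge\f{go}')$ in $\f{Step}$. Thus $\f{on}$ is switched off at most once. The last position before this happens is called \emph{marked}.

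Let $\f{len}_3=\dm B\dm B\top\wedge[B][B][B]\bot$, which defines three-point intervals, and put
\begin{align*}
\dm P\psi&=\dm B\psi\vee\dm D\psi, &
\f{Pair}(\beta)&=\dm P\bigl(\f{len}_3\wedge\beta[\dm Bp/p,\ \dm Dp/p']\bigr),\\
\f{Left}(\beta)&=\dm B(\pi\wedge\beta), &
\f{Mark}(\beta)&=\f{Pair}(\beta\wedge\f{on}\wedge\neg\f{on}').
\end{align*}
Then $\f{Pair}(\beta)$ holds on $[x,y]$ iff $(w_z,w_{z+1})\models\beta$ for some $x\le z\le y-3$. Writing $i_1,\ldots,i_n$ for the index bits, define
\begin{align*}
\f{Wrong}={}&\bigwedge_j\bigl(\f{Left}(i_j)\leftrightarrow\f{Mark}(i_j)\bigr)\\
&\wedge\bigvee_{j\in\mathbb Z_3}\bigl(\f{Left}(r=j)\wedge\f{Mark}(r=j+1)\wedge\neg\f{Pair}(\f{on}\wedge r=j+2)\bigr)\\
&\wedge\bigvee_{t_0}\bigl(\f{Left}(t=t_0)\wedge\f{Mark}(\f{mid}\ne\Delta(t_0,\mu))\bigr),\\
\varphi={}&\f{Left}(\f{Init})\wedge\neg\f{Pair}(\neg\f{Step})\wedge\dm P\bigl(\f{Mark}(\top)\vee\f{Pair}(\f{final})\bigr)\wedge\neg\dm P\f{Wrong}.
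\end{align*}
Given (R1), $\f{Wrong}$ holds on $[x,y]$ iff there is a marked position $z\le y-3$, the position $x$ has the same address in the preceding configuration, and the two records violate (R3).

If $M$ accepts, Controller plays legally and stops four steps after the first position that is marked or final. Then $\varphi$ holds on $[0,N]$.

If $M$ does not accept, Environment chooses $e$ by Lemma~\ref{lem:atm}(2) and withdraws $\f{go}$ right after the first illegal position $z$. Suppose $\varphi$ holds on $[0,N]$. Its third conjunct gives a marked or final position $z'\le N-4$. In both cases $z$ exists and $z\le z'$. By the first two conjuncts, $z$ obeys (R1) and is marked. It therefore breaks (R3), and $\f{Wrong}$ holds on some $[x,z+3]$ with $z+3<N$. This contradicts the last conjunct.

So $[I]\varphi$ settles the finite version. The truth of $\varphi$ on $[0,y]$ depends only on $w_0\cdots w_y$, so $\neg[I]\neg\varphi$ settles the infinite one.
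\end{proof}

\section{Types in homogeneous compass structures}\label{sec:compass}

All modalities can be expressed by the four \emph{basic} ones $B,\bar B,E,\bar E$ \cite{Ven90}. The choice of definitions matters in Section~\ref{sec:upper}, and we fix the following:
\begin{equation}\label{eq:abbr}
\begin{aligned}
\dm A\psi&=\dm E^=(\pi\wedge\dm{\bar B}^=\psi), &\qquad \dm{\bar A}\psi&=\dm B^=(\pi\wedge\dm{\bar E}^=\psi),\\
\dm D\psi&=\dm B\dm E\psi, & \dm{\bar D}\psi&=\dm{\bar B}\dm{\bar E}\psi,\\
\dm L\psi&=\dm E^=(\pi\wedge\dm{\bar B}\dm E\psi), & \dm{\bar L}\psi&=\dm B^=(\pi\wedge\dm{\bar E}\dm B\psi),\\
\dm O\psi&=\dm E(\neg\pi\wedge\dm{\bar B}\psi), & \dm{\bar O}\psi&=\dm B(\neg\pi\wedge\dm{\bar E}\psi).
\end{aligned}
\end{equation}

Fix a specification. Let $\Psi$ be the set of subformulas of the formulas in its requirements, and let $\Phi$ be the set of subformulas of their expansions under \eqref{eq:abbr}. Put $s=\max(|\Psi|,|\Phi|)$, which is linear in the size of the specification. Let $\Phi_i$ consist of the formulas in $\Phi$ of modal depth at most $i$, so that $\Phi_s=\Phi$.

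The \emph{compass structure} of a trace $w$ is the labelling $\cL(x,y)=\{\psi\in\Phi: w,[x,y]\models\psi\}$. Its \emph{row} $y$ is the word $\cL(0,y)\cdots\cL(y,y)$, and $x$ is called a \emph{column}.

\begin{definition}
For a finite word $\sigma$ over $2^\Phi$, the \emph{$i$-type} $\tau_i(x)$ of a position $x$ is defined by
\[
\tau_0(x)=\sigma_x\cap\Phi_0,\qquad
\tau_{i+1}(x)=\bigl(\sigma_x\cap\Phi_{i+1},\ \tau_i(x),\ \{\tau_i(z):z<x\},\ \{\tau_i(z):z>x\}\bigr).
\]
A position is \emph{$i$-extremal} if it is the first or the last occurrence of its $i$-type.
\end{definition}

For $j\le i$, the $i$-type determines the $j$-type. Hence every $j$-extremal position is $i$-extremal.

\begin{lemma}\label{lem:types}
\begin{enumerate}
\item At most $m=2^{O(s^2)}$ different $s$-types occur in any one word.
\item If a subsequence retains all $i$-extremal positions, then its positions have the same $i$-types as in the whole word.
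\end{enumerate}
\end{lemma}

\begin{proof}
Let $m_i$ be the number of $i$-types that occur, so $m_0\le2^s$. Along the word, the set of $i$-types on the left grows and the set on the right shrinks. This pair of sets therefore takes at most $2m_i+1$ values. It determines the corresponding pairs at all lower levels, so together with $\sigma_x$ it determines $\tau_{i+1}(x)$. Thus $m_{i+1}\le2^s(2m_i+1)$, which gives (1).

For (2), use induction on the level $j\le i$. A type occurs to the left of $x$ iff its first occurrence does, and to the right of $x$ iff its last occurrence does.
\end{proof}

\begin{lemma}\label{lem:persist}
Two columns with the same $i$-type in row $y$ of a compass structure have the same $i$-type in every later row. In particular, a column that is not $i$-extremal in row $y$ is not $i$-extremal in row $y+1$.
\end{lemma}

\begin{proof}
We use induction on $i$. Let $y'>y$. A letter holds on $[x,y']$ iff it holds on $[x,y]$ and on $[y,y']$, which settles the case $i=0$.

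Let $x$ and $x'$ have the same $(i+1)$-type in row $y$. By induction, the $i$-type of a column $z\le y$ in row $y'$ is a function of its $i$-type in row $y$. The columns $z>y$ lie to the right of both $x$ and $x'$. So in row $y'$ the two columns have the same $i$-type, and they see the same $i$-types on the left and on the right. They therefore agree on the formulas $\dm E\psi$ and $\dm{\bar E}\psi$ of $\Phi_{i+1}$.

They also agree on each $\psi\in\Phi_i$ in all rows from $y$ on, and on $\dm B\psi$ in row $y$. Hence they agree on $\dm B\psi$ and $\dm{\bar B}\psi$ in row $y'$, and so on all of $\Phi_{i+1}$.
\end{proof}

We also need a sharper description of words that change letter rarely. Consider a finite or infinite word over an alphabet of size at most $2^s$. Call it \emph{simple} if it consists of at most $s+1$ maximal constant stretches. Its \emph{shape} is the list of the letters and lengths of these stretches, where all finite lengths above $2s$ are identified. There are $2^{O(s^2)}$ shapes.

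For $i\le s$, the \emph{$i$-class} of a position consists of the number of its stretch and the following datum. In a stretch of length at most $2s$, the datum is the offset of the position. In a longer stretch, it is the offset from the start for the first $i$ positions, the offset from the end for the last $i$ positions, and ``middle'' for the others. An infinite stretch has no last positions. A simple word has at most $(s+1)(2s+1)$ different $s$-classes.

\begin{lemma}\label{lem:simple}
In a simple word, for $i<s$, the shape and the $(i+1)$-class of a position determine its letter, its $i$-class, and the sets of $i$-classes that occur on its left and on its right.
\end{lemma}

\begin{proof}
The shape determines the $i$-classes of every stretch and their order. All of them are single positions, except the middle classes. So we only need to know whether a middle position at level $i$ has further middle positions of its stretch on each side. It has one on the left unless it is the $(i+1)$-st position from the start. It has one on the right unless it is the $(i+1)$-st from the end. Its $(i+1)$-class records both facts.
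\end{proof}

\section{The synthesis problem is in 3EXPTIME, and in 2EXPTIME for tame fragments}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Both versions of realizability can be decided in triply exponential time for $\lh{HS}$, and in doubly exponential time for tame fragments. Finite-state winning strategies can be computed within the same bounds.
\end{theorem}

The proof has four steps. We build a nondeterministic automaton of doubly exponential size and show that its accepting runs follow the compass structure. We then prove that, for tame fragments, only exponentially many of its states are relevant after a given prefix. In that case determinization does not cost a further exponential.

\medskip\noindent\textbf{Step 1:} An automaton over reduced rows.\medskip

The \emph{reduction} of a word over $2^\Phi$ is the subsequence of its $s$-extremal positions. It has length at most $2m$. The main component of a state of the automaton $\cN$ is a word $F_1\cdots F_h$ over $2^\Phi$ with $h\le2m$, initially empty.

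On reading $w_y$, the automaton guesses a word $G_1\cdots G_{h+1}$ of subsets of $\Phi$ that respect the Boolean connectives. The guess must satisfy the following conditions for all formulas in $\Phi$:
\begin{enumerate}
\item $p\in G_j$ iff $p\in w_y$ and either $j=h+1$ or $p\in F_j$;
\item $\dm B\psi\in G_j$ iff $j\le h$ and $F_j$ contains $\psi$ or $\dm B\psi$;
\item $\dm E\psi\in G_j$ iff $\psi\in G_{j'}$ for some $j'>j$, and $\dm{\bar E}\psi\in G_j$ iff $\psi\in G_{j'}$ for some $j'<j$;
\item for $j\le h$, $\dm{\bar B}\psi\in F_j$ iff $G_j$ contains $\psi$ or $\dm{\bar B}\psi$.
\end{enumerate}
The new main component is the reduction of $G_1\cdots G_{h+1}$. The entry $G_j$ continues the column of $F_j$, and $G_{h+1}$ starts column $y$. Let $K_y$ be the set of columns present in the guess at step $y$, before reduction. Column $0$ is never deleted.

The state also stores the set $\f{All}$ of formulas contained in all entries guessed so far, and the set $\f{Ini}$ of formulas contained in all first entries guessed so far.

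For finite traces, a non-initial state is accepting if two conditions hold. No $F_j$ contains a $\bar B$-formula, and the specification is true when $[G]\psi$ is read as $\psi\in\f{All}$ and $[I]\psi$ as $\psi\in F_1$.

For infinite traces we add breakpoints in the style of \cite{MH84}. Each entry carries a set of \emph{pending} $\bar B$-formulas, and a state is a \emph{breakpoint} if all these sets are empty. In the step after a breakpoint, all $\bar B$-formulas of the new entries become pending. In other steps nothing becomes pending, and $\dm{\bar B}\psi$ stops being pending when $\psi$ appears in its column or the column is deleted. A run has infinitely many breakpoints iff, in every column that is never deleted, each $\dm{\bar B}\psi$ is later followed by $\psi$.

A state is B\"uchi-accepting if it is a breakpoint and the specification is true when $[G]\psi$ is read as $\psi\in\f{All}$ and $[I]\psi$ as $\psi\in\f{Ini}$. These two sets only shrink, so they stabilize along every run.

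In both versions $\cN$ has $Q=2^{2^{O(s^2)}}$ states and can be built in time polynomial in this bound.

\medskip\noindent\textbf{Step 2:} Accepting runs follow the compass structure.

\begin{lemma}\label{lem:run}
In an accepting run on $w$, the entry guessed for column $x\in K_y$ at step $y$ is $\cL(x,y)$. Moreover, $\cN$ accepts exactly the traces that satisfy the specification.
\end{lemma}

\begin{proof}
We first show that every run has the following property, for all $i\le s$.
\begin{quote}
$(\ast)$ If the guesses before step $y$ agree with $\cL$ on $\Phi_i$, then $K_y$ contains all $i$-extremal columns of row $y$.
\end{quote}
This is clear for $y=0$. Suppose it holds for $y$, and that the guesses up to and including step $y$ agree with $\cL$ on $\Phi_i$. By Lemma~\ref{lem:types}(2), the $i$-types in the guess at step $y$ are the true ones. The reduction thus keeps all $i$-extremal columns of row $y$. By Lemma~\ref{lem:persist}, these columns and column $y+1$ include all $i$-extremal columns of row $y+1$.

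Now fix an accepting run. We show by induction on $i$ that its guesses agree with $\cL$ on $\Phi_i$. Condition 1 settles $i=0$. Assume agreement on $\Phi_i$. By $(\ast)$ and Lemma~\ref{lem:types}(2), all guesses display the true $i$-types. Let $\psi\in\Phi_i$. Condition 2 gives agreement on $\dm B\psi$. Condition 3 gives agreement on $\dm E\psi$ and $\dm{\bar E}\psi$, because the first and last columns of a row that satisfy $\psi$ are $i$-extremal.

For $\dm{\bar B}\psi$, let $x\in K_y$ and define columns $x_t\in K_t$ for $t\ge y$, starting from $x_y=x$. If $x_t$ survives the reduction at step $t$, put $x_{t+1}=x_t$. Otherwise let $x_{t+1}$ be the first column with the same $s$-type in that guess. In both cases $x_t$ and $x_{t+1}$ have the same guessed entry at step $t$, and the same true $i$-type in row $t$. By Lemma~\ref{lem:persist}, $x$ and $x_t$ have the same true $i$-type in row $t$ for all $t\ge y$.

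Let $H_t$ be the entry of $x_t$ at step $t$. We have just seen that $\psi\in H_t$ iff $\psi\in\cL(x,t)$. By condition 4, $\dm{\bar B}\psi\in H_t$ iff $H_{t+1}$ contains $\psi$ or $\dm{\bar B}\psi$. On a finite trace, $H_N$ has no $\bar B$-formula. On an infinite trace, the non-increasing sequence $(x_t)$ ends in a column that is never deleted, so $\psi$ cannot be postponed forever. In both cases $\dm{\bar B}\psi\in H_y$ iff $\psi\in\cL(x,t)$ for some $t>y$. This completes the induction.

By $(\ast)$ with $i=s$, every label in row $y$ occurs in the guess at step $y$. So the acceptance condition evaluates the requirements correctly, and $w$ satisfies the specification.

Conversely, let $w$ satisfy the specification, and let $\cN$ always guess the true labels. Conditions 1, 2, and 4 hold by the semantics, and condition 3 holds by $(\ast)$. The resulting run is accepting.
\end{proof}

\noindent\textbf{Step 3:} In a tame fragment, the future has little influence on the past.\medskip

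Let $u$ be a finite trace. A \emph{view} of $u$ is the restriction, to the intervals inside $u$, of the compass structure of some trace $uv$. The continuation $v$ may be empty, finite, or infinite.

\begin{lemma}\label{lem:views}
For a specification in a tame fragment, every $u$ has at most $2^{O(s^3)}$ views.
\end{lemma}

\begin{proof}
The empty continuation contributes one view, so let $v$ be nonempty. Write $U$ and $V$ for the positions of $u$ and $v$ in $uv$. An interval is \emph{left} if it lies in $U$, \emph{right} if it lies in $V$, and \emph{crossing} otherwise. For a formula $\psi$, put
\[
Z_\psi=\{x\in U:\psi\text{ holds on }[x,y]\text{ for some }y\in V\},
\]
and let the bit $\varepsilon_\psi$ tell whether $\psi$ holds on some right interval. If the fragment avoids $\{A,\bar B,O\}$, the \emph{message} of $\psi\in\Psi$ is $(\varepsilon_\psi,\min Z_\psi,\max Z_\psi)$, with $\min\emptyset=\infty$ and $\max\emptyset=-1$. Otherwise the message is $(\varepsilon_\psi,Z_\psi)$.

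\emph{The messages determine the view.}
Among the basic modalities, only $\bar B$ leads out of $U$. The formula $\dm{\bar B}\xi$ holds on a left interval $[x,y]$ iff $\xi$ holds on a longer left interval $[x,y']$ or $x\in Z_\xi$. By \eqref{eq:abbr}, such a formula arises in one of three ways, each with $\chi\in\Psi$:
\begin{itemize}
\item from $\dm A\chi$, $\dm{\bar B}\chi$, or $\dm O\chi$, with $\xi=\chi$;
\item from $\dm{\bar D}\chi$, with $\xi=\dm{\bar E}\chi$ and $Z_\xi=\{x\in U:x>\min Z_\chi\}$;
\item from $\dm L\chi$, with $\xi=\dm E\chi$ and $Z_\xi=\{x\in U:x<\max Z_\chi\text{ or }\varepsilon_\chi=1\}$.
\end{itemize}
In each case the message of $\chi$ determines $Z_\xi$. By induction, $u$ and the messages of the proper subformulas of $\psi\in\Psi$ determine the truth, on left intervals, of every subformula of the expansion of $\psi$.

It now suffices to fix $\psi\in\Psi$ and the messages of its proper subformulas, and to show that $2^{O(s^2)}$ possibilities remain for the message of $\psi$. Multiplying over the at most $s$ members of $\Psi$, subformulas first, then gives the bound.

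\emph{Case 1: the fragment avoids $\{A,\bar B,O\}$.}
Apply Lemmas~\ref{lem:types} and~\ref{lem:persist} with $\Phi$ restricted to the subformulas of the expansion of $\psi$. The last row inside $u$ is then fixed, and its $s$-types partition $U$ into at most $m$ fixed sets. By Lemma~\ref{lem:persist}, $Z_\psi$ is a union of such sets. So its minimum and its maximum each have at most $m+1$ possible values.

\emph{Preparation for the other cases.}
The $X$-successors $[x',y']$ of a crossing interval $[x,y]$ are as follows.
\[
\begin{array}{c|c|c|c}
X&\text{left}&\text{crossing}&\text{right}\\ \hline
A&-&-&x'=y\\
B&x'=x&x'=x,\ y'<y&-\\
D&x'>x&x'>x,\ y'<y&y'<y\\
E&-&x'>x,\ y'=y&y'=y\\
L&-&-&x'>y\\
O&-&x'>x,\ y'>y&x'<y<y'\\
\bar A&y'=x&-&-\\
\bar B&-&x'=x,\ y'>y&-\\
\bar D&-&x'<x,\ y'>y&-\\
\bar E&-&x'<x,\ y'=y&-\\
\bar L&y'<x&-&-\\
\bar O&x'<x<y'&x'<x,\ y'<y&-
\end{array}
\]
The left successors depend only on $x$, and the right successors only on $y$.

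Give each $x\in U$ a \emph{tag}, which is a set of subformulas of the unexpanded formula $\psi$. It contains $p$ if $p$ holds on $[x,\max U]$, and it contains $\dm X\chi$ if $\chi$ holds on a left $X$-successor. Tag each $y\in V$ symmetrically, using $[\min V,y]$ and right successors. The tag word of $U$ is determined by the messages we have fixed.

On a crossing interval $[x,y]$, a letter holds iff it is in both tags. A formula $\dm X\chi$ holds iff it is in one of the two tags or $\chi$ holds on a crossing successor. By the table, crossing successors are obtained by moving $x$ within $U$ and $y$ within $V$ independently, each to the left, to the right, or not at all.

\emph{Case 2: the fragment avoids $\{\bar A,B,\bar O\}$.}
Tags in $U$ contain only letters, $D$-formulas, and $\bar L$-formulas. Membership of each of these is monotone along $U$, so the tag word of $U$ is simple. Use Lemma~\ref{lem:simple} and induction on the modal depth $i$ of a subformula of $\psi$. For each $y\in V$, its truth on $[x,y]$ depends only on the $i$-class of $x$. Hence $Z_\psi$ is a union of $s$-classes of a fixed simple word. This leaves at most $2^{(s+1)(2s+1)}$ possibilities.

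\emph{Case 3: the fragment avoids $\{A,E,O\}$.}
Tags in $V$ contain only letters, $D$-formulas, and $L$-formulas, so the tag word of $V$ is simple. The same induction applies on this side. The truth on $[x,y]$ of a subformula of depth $i$ is determined by the tag word of $U$, the position $x$, the shape of the tag word of $V$, and the $i$-class of $y$. The shape also determines which classes occur. So it determines $Z_\psi$, and there are $2^{O(s^2)}$ shapes.

Every tame fragment falls under one of the three cases, and $\varepsilon_\psi$ at most doubles each count.
\end{proof}

\noindent\textbf{Step 4:} Determinization and solution of the game.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Remove from $\cN$ the states from which no word is accepted. If the initial state is removed, the specification is unrealizable. Let $k$ bound the number of remaining states that can be reached on any single word $u$. In general we take $k=Q$.

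Every such state lies on an accepting run over some $uv$. By Lemma~\ref{lem:run}, the guesses of that run along $u$ are read off a view of $u$, and they determine the state. For tame fragments, Lemma~\ref{lem:views} therefore lets us take $k=2^{O(s^3)}$.

The reachable part of the subset automaton of $\cN$ has at most $(Q+1)^k$ states. For finite traces, realizability is a reachability game on this deterministic automaton, whose alphabet has size at most $2^s$. Such games are solved in polynomial time.

For infinite traces, number the elements of each reachable subset with numbers from $\{1,\ldots,k\}$. Let the subset automaton output, at each step, the transitions of $\cN$ between the old and the new subset, together with the numbers of the accepting states. A B\"uchi automaton with $O(k)$ states reads these outputs and guesses a path with infinitely many accepting states.

A B\"uchi automaton with $q$ states can be turned into a deterministic parity automaton with $q^{O(q)}$ states and $O(q)$ priorities \cite{Pit07}. Apply this to the small automaton and take the product with the subset automaton. The result is a deterministic parity automaton for the specification, with $(Q+1)^kk^{O(k)}$ states and $O(k)$ priorities. Parity games with $g$ vertices and $d$ priorities can be solved in time $g^{O(d)}$, with positional winning strategies \cite{Zie98}.

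In both versions the total time is $\bigl(2^s(Q+1)^kk^k\bigr)^{O(k)}$. This is triply exponential in $s$ for $k=Q$, and doubly exponential for $k=2^{O(s^3)}$. A positional winning strategy yields a finite-state controller.
\end{proof}

The construction has two further consequences. The first shows that synthesis, unlike finite satisfiability, distinguishes $\lh{BD}$ from its mirror image.

\begin{corollary}
Both versions of realizability for $\lh{DE}$ are in EXPTIME.
\end{corollary}

\begin{proof}
Here $\Phi$ has no $\bar B$-formula, so $\cN$ is deterministic and always computes the true labels. Letters and the formulas $\dm E\psi$ and $\dm B\dm E\psi$ are monotone along a row, so rows are simple. By Lemma~\ref{lem:simple}, positions in the same $s$-class have the same $s$-type. Reduced rows thus have length $O(s^2)$, and $\cN$ has $2^{O(s^3)}$ reachable states. It remains to solve a reachability or B\"uchi game of that size.
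\end{proof}

The second concerns succinctness. Evaluated on $[0,N]$, the logic $\lh{BE}$ defines all star-free languages of finite traces \cite{TOCL19}, so \emph{meets} can always be eliminated there. The elimination is necessarily expensive.

\begin{corollary}
There are $\lh{AB}$ formulas $\varphi_n$ of size $O(n)$ such that every $\lh{BE}$ formula that agrees with $\varphi_n$ on the interval $[0,N]$ of all finite traces has $2^{\Omega(n)}$ distinct subformulas.
\end{corollary}

\begin{proof}
Let
\[
\varphi_n=\dm B\dm A\Bigl(\dm Bq\wedge\dm Aq\wedge[B]\bigl(\pi\vee\dm A(\neg\pi\wedge\dm Af\wedge\textstyle\bigwedge_{j=1}^n(\dm Bp_j\leftrightarrow\dm Ap_j))\bigr)\Bigr).
\]
Let $P_1,\ldots,P_h$ and $R$ be sets of $2^{n-1}$ valuations of $p_1,\ldots,p_n$, with $h\ge1$. Consider the trace that lists $\{q\}P_1\{q\}\cdots\{q\}P_h\{q\}$ and then the elements of $R$, each extended with $f$. It satisfies $\varphi_n$ iff some $P_j$ is contained in $R$, that is, iff $R\in\{P_1,\ldots,P_h\}$.

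Different nonempty families $\{P_1,\ldots,P_h\}$ must therefore lead a deterministic automaton to different states. There are at least $2^{2^{2^{n-1}}}-1$ such families. For a $\lh{BE}$ formula, $\cN$ is deterministic and has $2^{2^{O(s^2)}}$ states. Hence $s=2^{\Omega(n)}$.
\end{proof}

\section{Conclusions}\label{sec:concl}

Realizability for $\lh{HS}$ is 3EXPTIME-complete over finite and over infinite traces. Exactly three maximal fragments stay within 2EXPTIME. They are obtained by removing $\{\bar A,B,\bar O\}$, $\{A,E,O\}$, or $\{A,\bar B,O\}$ from the full set of modalities. For every fragment that contains $\mathsf{BD}$ or $\mathsf{BE}$, our bounds are tight.

The classification separates two abilities that \emph{meets} adds to $\lh{BD}$. One is to inspect the right endpoint of the current interval. The modality $E$ provides it too, and it leaves synthesis 2EXPTIME-complete. The other is to compare that endpoint with positions not yet played, and this costs an exponential.

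We have not determined the exact complexity of the tame fragments that contain neither $\mathsf{BD}$ nor $\mathsf{BE}$. The case of $\lh{DE}$ shows that some of them are not 2EXPTIME-hard. Synthesis under partial information, and synthesis with interval labels given by regular expressions, are also left open.

\end{document}
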